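\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Heff}{H_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The Symmetry of Projection Heads: Reflections, Curvature, and Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chaudhry's theorem that smooth nonlinear projection heads generically make collapsed representations unstable, while linear heads do not. The original argument treats the curvature of the head as a random symmetric matrix and appeals to the semicircle law. We replace this by a count of signs. If the representation has dimension $d$ and the loss Hessian has rank $r$, stability forces $d-r$ diagonal entries to be nonnegative, so it holds on a fraction at most $2^{-(d-r)}$ of curvature space. We then show that the idea also works on the weights themselves: reflecting a hidden neuron preserves the value and Jacobian of the head and reverses that neuron's curvature. This gives an exponentially small stable volume for heads of any depth, with no random matrix model. Finally, we show that ``generically'' cannot be strengthened to ``almost surely.''
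\end{abstract}

\section{Introduction}

Self-supervised learning (SSL) trains a backbone by asking that augmented views of one input have similar embeddings. The loss is usually evaluated after a projection head, a small multi-layer perceptron (MLP) placed on top of the backbone. Methods without negative samples, such as BYOL \citep{grill} and SimSiam \citep{simsiam}, admit a useless solution in which all inputs receive the same representation.

Why should training leave such a collapsed state? The main theorem of \citet[Theorem~4.1]{chaudhry} gives a geometric answer. The Hessian seen by the backbone is the sum of a positive semidefinite (PSD) matrix of low rank and a term carrying the curvature of the head. For a linear head the second term is zero. For a smooth nonlinear head it generically creates a negative eigenvalue.

The content of the theorem lies in the word ``generically.'' Its proof \citep[Appendix~B.6]{chaudhry} ends by specifying the meaning: the stable configurations form a proper subset whose relative volume tends to zero as the representation dimension grows. The volume estimate is asserted there without proof, and Wigner's semicircle law is offered as motivation. Completing that route takes a Wigner model for the curvature, a spectral limit theorem, and control of the PSD term. One must then still pass from random matrices to network parameters.

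We use reflections that fix the PSD term and change signs in the curvature term. In the space of curvatures, where the original argument is carried out, this proves the theorem in a few lines of linear algebra, with an explicit bound in every dimension (Theorem~\ref{thm:main}). The passage to network parameters takes about one further page (Theorem~\ref{thm:weights} and Corollary~\ref{cor:volume}), and the only result it quotes is the bounded differences inequality. No result of \citet{chaudhry} is used.

\subsection{Related Work}

Earlier accounts of collapse avoidance study training dynamics, notably the roles of the predictor and the stop-gradient in linear models \citep{tian}. The curvature mechanism, the theorem proved here, and the idea of looking in the kernel of the PSD term are due to \citet{chaudhry}. We know of no other proof of that theorem.

For Gaussian symmetric matrices, \citet{dean} compute by Coulomb gas methods that the probability of positive definiteness decays exponentially in the square of the dimension. A vanishing probability needs much less. The test by signs of diagonal entries is folklore, and we apply it on the kernel of the PSD term.

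Negating the incoming and outgoing weights of a neuron is a classical symmetry of networks with odd activations \citep{chen93}, and \citet{hanin} randomize signs of weights to study Jacobians of ReLU networks. Our version holds the preactivations at one point fixed. It applies to every smooth activation and changes the network at second order. The layerwise formula for the input Hessian, which we rederive, appears in \citet[Lemma~1]{singla}.

Finally, our estimate for signed sums of rank-one matrices combines three standard tools: the change of basis of \citet{lewis}, the fourth-moment argument for Khintchine inequalities (see \citealp{tj}, for trace classes), and the inequality of \citet{mcdiarmid}. In the other direction, \citet[Theorem~29]{reis} show that a randomly signed sum of PSD matrices of order $n$ is PSD with probability at least $e^{-2n}$. Our upper bound $e^{-n/24}$ for rank-one summands is therefore sharp up to the constant in the exponent.

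\section{Problem Setup and Notation}

Let $z^*\in\R^d$ be a collapsed state of the backbone, $h_\phi:\R^d\to\R^k$ a projection head, and $\mathcal L$ a pairwise loss. As in \citet{chaudhry}, we differentiate $\mathcal L$ in its first argument only. Write $\Sym^d$ for the symmetric $d\times d$ matrices with the Frobenius norm, and set
\[
u=h_\phi(z^*),\qquad J=J_{h_\phi}(z^*),\qquad T=(T_1,\dots,T_k)\in(\Sym^d)^k,\quad T_i=\nabla^2 h_{\phi,i}(z^*).
\]
Let $\rho$ and $A$ be the gradient and Hessian of $\mathcal L$ at $u$. The second argument of $\mathcal L$ may be a fixed target, or a continuous function of $u$ under a stop-gradient. We use only that $\rho$ and $A$ are continuous functions of $u$.

\subsection{Motivating Intuition: A Head with One Neuron}

Take $k=1$ and $h(z)=u+c\,[\sigma(a+w^\top(z-z^*))-\sigma(a)]$. Then
\[
J=c\,\sigma'(a)\,w^\top,\qquad T=c\,\sigma''(a)\,ww^\top .
\]
Replacing $(c,w)$ by $(-c,-w)$ keeps $u$ and $J$ and reverses $T$. The first-order behavior of a head thus leaves the sign of its curvature free. A large head has many free signs, and few choices of them are stable.

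\subsection{The Effective Hessian and Instability}

By the chain rule, the Hessian of the loss with respect to $z$ at $z^*$ is
\begin{equation}\label{eq:hess}
\Heff=G+M,\qquad G=J^\top AJ,\qquad M=\sum_{i=1}^k\rho_iT_i .
\end{equation}
Following \citet{chaudhry}, we call $G$ the pullback metric and $M$ the interaction term.

\begin{definition}[Strict Instability]
The state $z^*$ is \emph{strictly unstable} if $\Heff$ has a negative eigenvalue, and \emph{non-repelling} if $\Heff\succeq0$.
\end{definition}

The names refer to the linearized gradient flow $\dot v=-\Heff v$. In the first case it has an exponentially growing solution. In the second, $\frac{d}{dt}\|v\|^2=-2v^\top\Heff v\le0$, so there is no infinitesimal escape direction.

\textbf{Theoretical assumptions (informal).} We keep the setting of the original theorem. The loss and head are $C^2$, the residual $\rho$ is nonzero, and $A$ is PSD of rank at most $r<d$. For nonlinear heads, the initialization gives the interaction term full support. Appendix~\ref{app:assumptions} states these conditions formally.

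\section{Instability via Reflection: Collapse Geometry}

\subsection{Reflections of the Curvature}

We first state Chaudhry's theorem with the meaning of ``generically'' written out. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Generic Instability of Collapse]\label{thm:main}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:rank} hold at $z^*$.
\begin{enumerate}
\item \textbf{Linear heads.} For $h(z)=Wz$ we have $M=0$ and $\Heff\succeq0$, so $z^*$ is non-repelling.
\item \textbf{Nonlinear heads.} Strict instability is generic:
\begin{enumerate}
\item Under Assumption~\ref{ass:init}, the parameters $\phi$ that make $z^*$ strictly unstable form an open set of positive probability.
\item For each value of $(u,J)$, the curvatures $T$ that make $z^*$ non-repelling fill a fraction at most $2^{-(d-r)}$ of any ball about the origin in $(\Sym^d)^k$. The same bound holds for their probability under any density that depends only on $\|T\|$.
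\end{enumerate}
\end{enumerate}
\end{theorem}

The bound does not depend on the sizes of $G$, $\rho$ or $T$. The curvature never has to outweigh the pullback metric, because we test only directions in which that metric vanishes.

\subsection{Reflections of the Neurons}

Theorem~\ref{thm:main} measures volume among curvatures. In an MLP, the quantities $\rho$, $G$ and $T$ all depend on the same weights, so volume among parameters needs its own argument. Consider a head of depth $L\ge2$,
\[
x_1(z)=W_1z+b_1,\qquad x_{\ell+1}(z)=W_{\ell+1}\,\sigma(x_\ell(z))+b_{\ell+1},\qquad h_\phi=x_L .
\]
Let $a_\ell=x_\ell(z^*)$ be the preactivations at the collapsed state, and let $D_\ell=\diag\sigma'(a_\ell)$. Given the weights and the earlier biases, $a_\ell$ is a translate of $b_\ell$. Hence $(W,b)\mapsto(W,a)$ is a volume-preserving bijection, and we use $(W,a)$ as coordinates on parameter space.

Call $a$ \emph{admissible} if Assumption~\ref{ass:rank} holds at $u=a_L$ and $D_\ell\ne0$ for $2\le\ell<L$. The last condition rules out a layer in which every neuron is flat, which would make the head locally constant.

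\begin{theorem}[Instability in Weight Space]\label{thm:weights}
Under Assumption~\ref{ass:smooth}, let the first hidden layer have at least $d$ neurons. Fix an admissible $a$, and let $q$ be the number of indices $j\le d$ with $\sigma''(a_{1,j})\neq0$. If the weights are independent with densities symmetric about $0$, then
\[
\Pr(\Heff\succeq0)\le e^{-(q-r)/24}.
\]
\end{theorem}

The bound is uniform in the depth, the widths and the scales of the weights. Integrating over $a$ gives the volume statement in parameter space.

\begin{corollary}[Vanishing Relative Volume]\label{cor:volume}
Under Assumptions~\ref{ass:smooth}--\ref{ass:init}, let $\Omega_R$ be the set of $(W,a)$ with $a$ admissible and all coordinates in $[-R,R]$. Let $p$ be the fraction of $[-R,R]$ on which $\sigma''\ne0$. Then $p>0$ for all large $R$, and
\[
\operatorname{vol}\{\phi\in\Omega_R:\Heff\succeq0\}\le e^{\,r/24-pd/25}\operatorname{vol}\Omega_R .
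\]
If $p=1$, the factor can be replaced by $e^{-(d-r)/24}$.
\end{corollary}

For Swish, GELU, Softplus, tanh and every other non-affine analytic activation, $p=1$ for all $R$, and the conditions $D_\ell\ne0$ hold almost everywhere.

\subsection{The Limits of Genericity}

\citet{chaudhry} also describes the unstable matrices as dense (Appendix~B.6) and the stable weights as a null set (Remark~4.3). We do not prove these stronger readings, because they contradict the full-support assumption.

\begin{proposition}[Stable Heads Persist]\label{prop:limits}
Under Assumptions~\ref{ass:smooth}--\ref{ass:init}, $\Heff\succ0$ on an open set of parameters of positive probability. Moreover, for each $\eta\in(0,1)$, some initialization satisfying the same assumptions has $\Pr(\Heff\succ0)\ge1-\eta$.
\end{proposition}

For an arbitrary initialization with full support, ``positive probability'' in Theorem~\ref{thm:main} is therefore the most that can be said. A vanishing bound has to refer to volume, as the conclusion of the original proof does, or to a more specific law.

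\section{Discussion and Conclusion}

Generic instability of collapse follows from a sign symmetry. The pullback metric depends only on the value and Jacobian of the head, and reflections preserve both while changing the signs of the curvature. No information about the limiting spectrum of a random matrix is needed.

Like the original theorem, these results concern the Hessian at one state, and the bounds become small as $d$ grows with $r$ fixed. They make no claim about the distribution of the head after training.

\textbf{Future work.} Theorem~\ref{thm:weights} covers Glorot initialization with zero biases for Swish or GELU at $z^*=0$, since then $a=0$. At other states, standard initializations correlate the preactivations with the weights. Bounding the probability of stability under those particular laws would need a further argument.

\section*{Impact Statement}

This work concerns the proof of a mathematical statement, and we foresee no direct societal effects.

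\appendix

\section{Discussion on Theoretical Assumptions}\label{app:assumptions}

\subsection{List of Assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
The loss is $C^2$, and the head is linear or an MLP with a $C^2$ activation $\sigma$. In particular, $\Heff$ is continuous in $\phi$.
\end{assumption}

\begin{assumption}[Residual and Rank]\label{ass:rank}
At the collapsed state, $\rho\ne0$, $A\succeq0$ and $\rank A\le r<d$. For a random head this is required almost surely.
\end{assumption}

\begin{assumption}[Generic Initialization]\label{ass:init}
The parameters $\phi$ have a continuous law under which $M$ lies in each nonempty open subset of $\Sym^d$ with positive probability.
\end{assumption}

\subsection{Relation to the Original Assumptions}

Assumption~\ref{ass:smooth} is Assumption~1 of \citet{chaudhry}. The conditions on $A$ are stated in Section~4.1 there and used in the original proof. That paper's Assumptions~6 and~7 (asymmetry and timescale separation) serve to ensure $\rho\ne0$ and to hold $\phi$ fixed while differentiating in $z$. Both are built into our setup.

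Assumption~\ref{ass:init} is the original Assumption~5, in the form in which the original proof uses it. One could instead ask that $T$ have full support in $(\Sym^d)^k$. Part~2(a) of Theorem~\ref{thm:main} then still holds once $d\ge2k(r+1)$. To see this, let the $T_i$ be copies of $\diag(I_{r+1},-I_{r+1})$ on disjoint blocks of coordinates. For every $\rho\ne0$, we have $M\preceq-k^{-1/2}\|\rho\|I$ on some subspace of dimension $r+1$, and this subspace meets $\ker G$ nontrivially. So every tensor at distance less than $k^{-1/2}$ from $T$ gives strict instability. The volume bounds are the same under either form of the assumption.

\section{Proofs of Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main} (Generic Instability of Collapse)}

\begin{proof}
\textbf{Part 1.} A linear head has $T=0$, so \eqref{eq:hess} gives $\Heff=W^\top AW\succeq0$.

\textbf{Part 2.} Put $n=d-r\geq1$. Since $\rank G\le r$, there is an orthonormal basis of $\R^d$ whose first $n$ vectors lie in $\ker G$. In this basis,
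\begin{equation}\label{eq:diag}
\Heff\succeq0\quad\Longrightarrow\quad M_{11}\ge0,\ \dots,\ M_{nn}\ge0 .
\end{equation}

(a) The unstable set is open by continuity. By \eqref{eq:diag} it contains the event $M\prec0$, which has positive probability by Assumption~\ref{ass:init}.

(b) Fixing $(u,J)$ fixes $\rho$, $G$ and the basis. Negating the $(j,j)$ entry of every $T_i$ is a linear isometry of $(\Sym^d)^k$, so it preserves the measure in question. It negates $M_{jj}$ and fixes all other entries of $M$. Since $\rho\ne0$, the set $\{M_{jj}=0\}$ is a hyperplane and has measure zero. Hence each of the $2^n$ sign patterns of $(M_{11},\dots,M_{nn})$ has relative measure $2^{-n}$, and \eqref{eq:diag} allows only one of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights} (Instability in Weight Space)}

We use the bounded differences inequality \citep{mcdiarmid}: if $f$ is a function of independent random variables, and changing the $j$th variable changes $f$ by at most $c_j$, then $\Pr(f\le\E f-t)\le\exp(-2t^2/\sum_jc_j^2)$ for all $t>0$.

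\begin{lemma}[Signed Rank-One Sums]\label{lem:signs}
Let $y_1,\dots,y_N$ span a Euclidean space of dimension $n\ge1$, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. Then $S=\sum_j\varepsilon_jy_jy_j^\top$ is PSD with probability at most $e^{-n/24}$.
\end{lemma}

\begin{proof}
\textbf{Change of basis.} Replacing every $y_j$ by $By_j$, with $B$ invertible, does not change the event. Since the $y_j$ span, $\sum_j\|By_j\|^4\to\infty$ as $\|B\|\to\infty$. This sum therefore has a minimum on $\{\det B=1\}$, and we may assume it is at $B=I$. Put $Y_j=y_jy_j^\top$. Differentiating along $B=e^{tC}$ gives $\tr(C\sum_jY_j^2)=0$ for every symmetric $C$ of trace zero. So $\sum_jY_j^2$ is a positive multiple of $I$, and after rescaling,
\[
\sum_jY_j^2=I,\qquad \E\tr S^2=\sum_j\|y_j\|^4=n .
\]

\textbf{Moments.} By Cauchy--Schwarz, $\tr(Y_iY_jY_iY_j)=\langle y_i,y_j\rangle^4\le\|y_i\|^2\|y_j\|^2\langle y_i,y_j\rangle^2=\tr(Y_i^2Y_j^2)$. Only terms with paired indices contribute to $\E\tr S^4$, and there are three pairings. Thus $\E\tr S^4\le3\sum_{i,j}\tr(Y_i^2Y_j^2)=3n$. H\"older's inequality, applied to the eigenvalues, gives
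\[
n=\E\tr S^2\le(\E\tr|S|)^{2/3}(3n)^{1/3},\qquad\text{so}\qquad \E\tr|S|\ge n/\sqrt3 .
\]

\textbf{Concentration.} Let $f=\max_{0\preceq P\preceq I}\tr(-PS)$, the sum of the absolute values of the negative eigenvalues of $S$. Since $S$ and $-S$ have the same law, $\E f=\frac12\E\tr|S|\ge n/\sqrt{12}$. Changing $\varepsilon_j$ changes each $\tr(-PS)$, and hence $f$, by at most $2\|y_j\|^2$. Therefore
\[
\Pr(S\succeq0)=\Pr(f=0)\le\exp\Big(-\frac{2n^2/12}{4n}\Big)=e^{-n/24}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
We may assume $q>r$. Fixing $a$ fixes $\rho$, $A$ and every $D_\ell$.

\textbf{One term per neuron.} The Jacobians of the $x_\ell$ at $z^*$ and the backpropagated residuals are
\[
J_\ell=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_1W_1,\qquad
\delta_\ell^\top=\rho^\top W_LD_{L-1}W_{L-1}\cdots D_{\ell+1}W_{\ell+1},
\]
with $J_1=W_1$ and $\delta_{L-1}^\top=\rho^\top W_L$. For a hidden neuron $\nu=(\ell,j)$, let $g_\nu^\top$ be row $j$ of $J_\ell$. At $z^*$ we have $\nabla^2\sigma(x_\nu)=\sigma''(a_\nu)g_\nu g_\nu^\top+\sigma'(a_\nu)\nabla^2x_\nu$. Apply this to $M=\nabla^2(\rho^\top x_L)$ layer by layer. Since $\nabla^2x_1=0$, we get
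\[
M=\sum_\nu\alpha_\nu g_\nu g_\nu^\top,\qquad \alpha_\nu=\delta_\nu\,\sigma''(a_\nu).
\]

\textbf{Reflection.} Give each hidden neuron a sign $\varepsilon_\nu$. Let $E_\ell$ be the diagonal matrix of signs in layer $\ell$, with $E_0$ and $E_L$ identity matrices. Replace each $W_\ell$ by $E_\ell W_\ell E_{\ell-1}$, keeping $a$ fixed. This preserves the law of the weights. Since diagonal matrices commute and $E_\ell^2=I$, it sends $J_\ell$ to $E_\ell J_\ell$ and $\delta_\ell$ to $E_\ell\delta_\ell$. So $J=J_L$ and $G$ are unchanged, and the effective Hessian becomes
\[
H_\varepsilon=G+\sum_\nu\varepsilon_\nu\alpha_\nu g_\nu g_\nu^\top .
\]
Averaging over uniform signs gives $\Pr(\Heff\succeq0)=\E_W\Pr_\varepsilon(H_\varepsilon\succeq0)$.

\textbf{Restriction to the kernel.} Each entry of $\delta_1$ is a nonzero polynomial in the weights. Indeed, by admissibility we can put weight $1$ along a path from that neuron, through neurons with $\sigma'\ne0$, to an output with $\rho_i\ne0$, and weight $0$ elsewhere. So almost surely all entries of $\delta_1$ are nonzero, and also the first $d$ rows of $W_1$ are linearly independent. The vectors $|\alpha_\nu|^{1/2}g_\nu$ then span at least $q$ dimensions. Their orthogonal projections $y_\nu$ onto $\ker G$ span at least $q-r$ dimensions.

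If $H_\varepsilon\succeq0$, its restriction to $\ker G$ gives $\sum_{\alpha_\nu\ne0}\varepsilon_\nu\operatorname{sign}(\alpha_\nu)\,y_\nu y_\nu^\top\succeq0$. For fixed $W$, Lemma~\ref{lem:signs} bounds the probability of this by $e^{-(q-r)/24}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:volume} (Vanishing Relative Volume)}

\begin{proof}
The head depends on $z$ only through $W_1z$, so the ranks of $M$ and of each $T_i$ are at most the first hidden width. These matrices also vanish if $\sigma$ is affine. Full support therefore forces that width to be at least $d$ and forces $\sigma''\not\equiv0$. By continuity, $p>0$ for large $R$.

We may assume $\operatorname{vol}\Omega_R>0$. Admissibility involves only $a_2,\dots,a_L$. For a uniform point of $\Omega_R$, the entries of $W$ and $a_1$ are thus independent and uniform on $[-R,R]$, and independent of $a_2,\dots,a_L$. In particular, $q$ is binomial with parameters $d$ and $p$. By Theorem~\ref{thm:weights} and $e^{-1/24}\le24/25$, the relative volume is at most
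\[
e^{r/24}\,\E e^{-q/24}\le e^{r/24}(1-p/25)^d\le e^{\,r/24-pd/25}.
\]
If $p=1$, then $q=d$ almost surely, and the first expression equals $e^{-(d-r)/24}$.
\end{proof}

\begin{remark}[Boxes in the Usual Coordinates]
Suppose $\sigma''\ne0$ almost everywhere and Assumption~\ref{ass:rank} holds for almost every $u$. Draw the weights uniformly from $[-R,R]$ and the entries of $b_\ell$ uniformly from $[-R_\ell,R_\ell]$. The shift $a_\ell-b_\ell$ depends only on $W$ and the earlier biases, and is bounded independently of $R_\ell$. Choosing $R_1,\dots,R_L$ large in turn therefore brings the law of $(W,a)$ within any given $\eta>0$, in total variation, of the uniform law on the same box. By Theorem~\ref{thm:weights}, the non-repelling fraction of such a box in the coordinates $(W,b)$ is at most $e^{-(d-r)/24}+\eta$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:limits} (Stable Heads Persist)}

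\begin{proof}
Let $\mu$ be the law of $\phi$, and let $U=\{\phi:\Heff\succ0\}$, which is open. Since $G\succeq0$, the event $M\succ0$ implies $\phi\in U$, so $\mu(U)>0$ by Assumption~\ref{ass:init}. The law $(1-\eta)\,\mu(\,\cdot\mid U)+\eta\,\mu$ has the same null sets as $\mu$, so it satisfies the same assumptions. It gives $U$ probability at least $1-\eta$.
\end{proof}

\end{document}
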